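# Case-Based Optimization without Realism

Claude

*Autonomous unpublished manuscript*

An aspiration level is "blind" if it evolves independently of the payoffs and of their distributions. We study a case-based decision maker with a blind aspiration level who faces an $n$-armed bandit with finite payoff variances. If the level follows a random walk, the probability of an optimal choice tends to 1 in every such bandit if and only if the walk tends to $-\infty$ in probability but not almost surely. Among all blind rules, the best asymptotic bound on the probability of a mistake in period $t$ that holds in each bandit is $\ln n/(\ln t\cdot\ln\ln t\cdot\ln\ln\ln t\cdots)$. If payoffs lie in $[0,1]$, it is exactly half as large. The best lower limit for the frequency of optimal choices that can be guaranteed almost surely is $1/2$, for every $n\ge2$. *Journal of Economic Literature* Classification Numbers: C61, D81, D83.

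## 1. INTRODUCTION

A case-based decision maker evaluates an act by adding up, over the occasions on which she chose it, the amounts by which its payoff exceeded her aspiration level. Gilboa and Schmeidler (1996) proved that in a repeated problem she learns to maximize expected utility if this level is *realistic* and *ambitious*. Realism draws it toward the best average payoff observed, and ambition occasionally lifts it above that average. They describe both properties as crucial, and support the need for realism by the example of a permanently high aspiration level, under which all acts are chosen about equally often.

Realism, however, asks a good deal. To update her aspiration level, the decision maker must compute the average performance of each act and find the largest. One may suspect that the optimization has been built into the updating rule. We therefore ask what she can learn if her aspiration level receives *no information at all*. It may rise and fall, like a mood, but it does so independently of her experience and in the same way in every environment. We call such a rule *blind*. We consider $n\ge2$ acts whose payoffs have finite variance, and obtain three results.

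First, blind rules can lead to optimal choice, and even a random walk may do so. A random walk makes the probability of an optimal choice tend to 1 in every bandit precisely when it tends to $-\infty$ in probability but not almost surely. Some walks with mean zero have this property. Thus the aspiration level may be a martingale that has nothing to do with the problem at hand.

Second, we determine how fast blind rules can learn. Let

$$L(t)=\ln t\cdot\ln\ln t\cdot\ln\ln\ln t\cdots,$$

where the product runs over all the iterated logarithms that exceed 1. There is a blind rule under which, in every bandit, the probability of a mistake in period $t$ is at most $(\ln n+o(1))/L(t)$. No blind rule improves on this guarantee, even in the constant. If payoffs are confined to $[0,1]$, the optimal constant is $\frac12\ln n$, and two aspiration levels suffice to attain it.

Third, we identify what is lost. Gilboa and Schmeidler show that the frequency of optimal choices tends to 1 almost surely. A blind rule can ensure that its lower limit is almost surely at least $1/2$ in every bandit, and no blind rule can ensure more. Some feedback is therefore necessary for almost sure optimality, although none is needed for optimality in probability.

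To see the mechanism, let payoffs be deterministic. When the aspiration level is very low, every experience is pleasant, and the act chosen most often has the largest sum. The decision maker follows a habit. When the level is very high, every experience is disappointing, and she turns to the act chosen least often. Neither behavior seems to involve quality. But when two acts have been chosen equally often, the aspiration level cancels from their comparison and the better act wins. A long spell of high aspirations equalizes the counts, and the best act is then the first to pull ahead. When aspirations fall, it becomes the new habit.

These spells are expensive. Undoing a habit of age $t$ takes until period $nt$, and if the habit was right, nearly all of this time is wasted. With random payoffs the spells can never cease, because any habit may be wrong. A habit formed at date $g$ is wrong with a probability that may be polynomially small in $g$, and is exponentially small if payoffs are bounded. To keep the error at date $t$ below roughly $1/\ln t$, the last spell must have occurred after roughly $\ln t$ in the first case, and after roughly $\ln\ln t$ in the second. So one spell is needed each time the date is exponentiated once, or twice. Each costs $\ln n$ on a logarithmic time scale, and spreading this cost evenly produces $L(t)$ and the two constants.

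The optimality results for this choice rule that we know of all give the aspiration level some information about the environment. Guerdjikova (2008) extends the analysis of realistic adaptation to similarity between acts. Tamatsukuri and Takahashi (2019) study the same functional under the name of risk-sensitive satisficing, and obtain optimality when the aspiration level lies between the two highest means. Shinriki *et al.* (2026) observe that exploration does not settle under an unattainable level, and respond by adjusting the level to the evidence. Random shocks to aspirations appear in Karandikar *et al.* (1998), as perturbations of an adaptive process.

Experimenting on a schedule fixed in advance goes back to Robbins (1952). His decision maker returns after each experiment to the act with the best average, so a sparse schedule suffices. Ours returns to her habit, which a sparse schedule need not dislodge. This difference accounts for our lower bounds.

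Section 2 recalls the decision rule. Section 3 states the results, and Section 4 comments on them. The proofs are in the Appendix.

## 2. BACKGROUND

2.1. *Case-Based Choice in a Repeated Problem.* In the theory of Gilboa and Schmeidler (1995), memory consists of cases, each recording a problem, an act, and a result. The value of an act is a similarity-weighted sum of the utilities it has produced, measured from the aspiration level. When a single problem recurs, all weights equal 1. An act that was chosen $K$ times with average payoff $\overline X$ then has the value $K(\overline X-H)$, where $H$ is the current aspiration level. An untried act has the value 0. A low $H$ leads to habit formation and a high $H$ to change seeking (see Gilboa and Schmeidler, 1997).

2.2. *Realism and Ambition.* In Theorem 2 of Gilboa and Schmeidler (1996), the aspiration level is ordinarily a fixed convex combination of its previous value and the best average payoff. In an infinite set of periods of density zero, it is instead set at a fixed distance above that average. For any payoff distributions with finite variance, the frequency of expected-utility maximizing choices then tends to 1 almost surely. We retain their environment and choice rule, and remove the dependence of the aspiration level on payoffs.

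## 3. MODEL AND RESULTS

The set of acts is $A=\{1,\dots,n\}$, with $n\ge2$. A *bandit* is a list $F=(F_i)_{i\in A}$ of distributions on $\mathbb R$ with finite variances. Write $\mu_i$ for the mean of $F_i$, and let

$$\mu^*=\max_i\mu_i,\qquad I=\{i\mid \mu_i=\mu^*\}.$$

Acts in $I$ are *optimal* and the others are *inferior*. The $k$th choice of act $i$ yields $X_{i,k}$. These variables are independent, and $X_{i,k}$ has distribution $F_i$.

Let $K_i(t)$ be the number of times $i$ was chosen before period $t$. Given the aspiration level $H_t$, the act $a_t$ chosen in period $t$ maximizes

$$U_i(t)=\sum_{k=1}^{K_i(t)}(X_{i,k}-H_t).$$

A *mistake* is a choice of an inferior act, and $M(t)$ is the number of mistakes in periods $1,\dots,t$.

A *blind rule* consists of a random sequence $H=(H_t)_{t\ge1}$ and a method of breaking ties. The method may use $H$, past choices and payoffs, and auxiliary randomization. The sequence $H$ and the randomization are jointly independent of $(X_{i,k})$. Neither their joint distribution nor the method depends on $F$. Our positive results hold for every method of breaking ties.

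We begin with random walks.

THEOREM 1. *Consider a blind rule with $H_t=H_1+Z_1+\dots+Z_{t-1}$, where $H_1$ is a constant and the $Z_k$ are i.i.d. The following are equivalent:*

(a) *$P(a_t\in I)\to1$ in every bandit.*

(b) *$H_t\to-\infty$ in probability, but not almost surely.*

*Moreover, if the walk satisfies $\limsup H_t=+\infty$ almost surely, then in every bandit and for every $h<\mu^*$, almost surely only finitely many mistakes occur in periods with $H_t\le h$.*

Condition (b) is met by an "unfavorable fair game" of the kind found by Feller (1945). Let $Y\ge0$ satisfy $P(Y>y)=1/(y\ln^2y)$ for $y\ge e$, and let the increments be distributed as $Y-EY$. The aspiration level then erodes steadily, and rare leaps exactly offset the erosion in expectation. We verify (b) for this example in the Appendix.

We turn to arbitrary blind rules. Formally, $L$ is defined by

$$L(t)=1\quad(1\le t\le e),\qquad L(t)=\ln t\cdot L(\ln t)\quad(t>e).$$

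Let $\mathcal F_1$ be the class of all bandits with $n$ acts, and $\mathcal F_2$ the class of those whose payoffs lie in $[0,1]$. Our main result is the following.

THEOREM 2. *Let $\kappa\in\{1,2\}$.*

(i) *There is a blind rule, depending only on $n$ and $\kappa$, such that in every bandit in $\mathcal F_\kappa$,*

$$\limsup_{t\to\infty}\,L(t)\,P(a_t\notin I)\le\frac{\ln n}{\kappa}.$$

*For $\kappa=2$ it uses only the aspiration levels $-1$ and $2$.*

(ii) *For every blind rule,*

$$\sup_{F\in\mathcal F_\kappa}\ \limsup_{t\to\infty}\,L(t)\,\frac{E\,M(t)}{t}\ge\frac{\ln n}{\kappa}.$$

The function $L$ is slowly varying (Claim 4 below), so $\sum_{s\le t}1/L(s)\sim t/L(t)$. Hence $(\ln n)/\kappa$ is the optimal constant both for the probability of a mistake and for the expected frequency of mistakes.

The last result concerns individual histories.

THEOREM 3. (i) *There is a deterministic sequence $(H_t)$, the same for all $n$, such that in every bandit, almost surely,*

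$$\limsup_{t\to\infty}\frac{M(t)}t\le\frac12\qquad\text{and}\qquad \lim_{t\to\infty}\frac1{\ln t}\sum_{s\le t,\ a_s\notin I}\frac1s=0.$$

(ii) *For every blind rule and every $\varepsilon>0$ there is a bandit in $\mathcal F_2$ in which, with positive probability, $\limsup M(t)/t\ge\frac12-\varepsilon$.*

(iii) *No blind rule with a deterministic sequence $(H_t)$ has $E\,M(t)/t\to0$ in every bandit in $\mathcal F_2$.*

## 4. DISCUSSION

4.1. Theorems 2 and 3 may be read as statements about a population and about its members. Let many decision makers follow the rule of Theorem 2 independently. At any sufficiently late date, nearly all of them choose optimally. Yet each goes through recurring spells of discontent whose length is proportional to her age. Randomness places these spells at different dates for different people, and Theorem 3(iii) shows that it cannot be dispensed with.

4.2. In a given bandit, expected regret lies between two positive multiples of $E\,M(t)$. The best order of regret that a blind rule can guarantee is therefore $t/L(t)$. This is far above the order $\ln t$ available to unrestricted policies in regular parametric families (Lai and Robbins, 1985). Our bounds are asymptotic and are not uniform across bandits.

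4.3. The product of all iterated logarithms is familiar from unbounded search (Bentley and Yao, 1976) and from the universal prior on the integers (Rissanen, 1983). Here it appears because the measure $dt/(tL(t))$ gives mass 1 to every interval $[g,e^g]$ with $g\ge1$. The rule of Theorem 2 spaces its spells almost evenly in this measure and randomizes only their phase. The random phase is borrowed from online search (see Kao *et al.*, 1996).

4.4. The decision maker does use her payoffs, through the sums $U_i$. It is the aspiration level that ignores them. As in the main model of Gilboa and Schmeidler, all past payoffs are measured against the *current* level. This is why the level cancels when two counts are equal. We make no claim about the variant in their subsection 4.5, in which each case keeps its original evaluation.

## APPENDIX: PROOFS

We may assume that $I\ne A$. Let $\overline X_i(k)$ be the average of $X_{i,1},\dots,X_{i,k}$, and put $\delta=(\mu^*-\max_{j\notin I}\mu_j)/3$. The averages are *accurate from $m$ on*, where $m>0$, if $|\overline X_i(k)-\mu_i|<\delta$ for all $i$ and all $k\ge m$. Almost surely this holds for some $m$. An accurate average exceeds $\mu^*-\delta$ if the act is optimal, and is below $\mu^*-2\delta$ if it is inferior.

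An optimal act $i$ *leads* at $t$ if $K_i(t)\ge K_j(t)$ for all $j\notin I$.

1\. *Proof of Theorem* 1. We first show that a lead is permanent once the averages are accurate. We then show that a random walk which is unbounded above stays high long enough for an optimal act to take the lead. Claims 1 and 2 hold for arbitrary aspiration sequences and will be used again.

CLAIM 1. (a) *Suppose that the averages are accurate from $m$ on, and that $i\in I$ leads at $t$ with $K_i(t)\ge m$. Then $i$ leads at all later periods.*

(b) *Suppose that the averages converge to the means, every act is chosen infinitely often, and at infinitely many periods some optimal act leads. Then for every $h<\mu^*$, only finitely many mistakes occur in periods with $H_t\le h$.*

*Proof.* An inferior act $j$ could overtake $i$ only by being chosen when $K_j=K_i=k\ge m$. At such a time $U_i-U_j=k(\overline X_i(k)-\overline X_j(k))>0$. This proves (a).

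Under the assumptions of (b), part (a) shows that a fixed $i\in I$ leads from some time on. Eventually its current average $\overline X_i$ exceeds both $h$ and the current average of every $j\notin I$. If $H_t\le h$, we then have $U_i(t)\ge K_j(t)(\overline X_i-H_t)>U_j(t)$.

Part (a) of the next claim uses the comparison in Claim 1 of Gilboa and Schmeidler's proof of their Theorem 1.

CLAIM 2. *Suppose that all the averages $\overline X_i(k)$ lie in $[\underline x,\overline x]$, where $\underline x<\overline x$.*

(a) *If $H_t\ge2\overline x-\underline x$ and $a_t=j$, then $K_j(t)\le2K_i(t)$ for all $i$.*

(b) *If $H_t\le2\underline x-\overline x$ and $K_j(t)<K_i(t)/2$, then $U_j(t)<U_i(t)$.*

(c) *If $\limsup H_t=+\infty$, every act is chosen infinitely often.*

*Proof.* Omitting the argument $t$, in case (a) we have

$$K_j(H-\overline x)\le-U_j\le-U_i\le K_i(H-\underline x)\le2K_i(H-\overline x).$$

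In case (b),

$$U_j\le K_j(\overline x-H)\le2K_j(\underline x-H)<K_i(\underline x-H)\le U_i.$$

For (c), suppose that some count never exceeds $C$. By (a), in infinitely many periods the chosen act has a count of at most $2C$, which is impossible.

The averages almost surely converge, and so are bounded. Thus (c) applies almost surely in every bandit.

The next claim concerns random walks alone. It rests on cyclic shifts, as in Spitzer (1956), and we do not claim it as new.

CLAIM 3. *Let $S_t=Z_1+\dots+Z_t$ satisfy $\limsup S_t=+\infty$ almost surely. For every $C>0$, the set $\{k\mid S_k>C\}$ almost surely has upper density 1.*

*Proof.* Fix $\varepsilon\in(0,\frac12)$. Let $D_t$ be the event that $S_k\ge(k/t)S_t$ for at least $(1-\varepsilon)t$ indices $k\in\{1,\dots,t\}$. Put $W_k=S_k-(k/t)S_t$ for $0\le k<t$, and extend $W$ with period $t$.

Shifting $Z_1,\dots,Z_t$ cyclically by $j$ places replaces $W_k$ by $W_{j+k}-W_j$. The shifted sequence satisfies $D_t$ whenever $W_j$ is among the $\lceil\varepsilon t\rceil$ smallest of $W_0,\dots,W_{t-1}$. Each shift preserves the joint distribution of the increments and leaves $S_t,S_{t+1},\dots$ unchanged. Averaging over the shifts gives

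$$P(D_t\mid S_t,S_{t+1},\dots)\ge\varepsilon.$$

Given $t_0<T$, let $\tau$ be the last $t\in[t_0,T]$ with $S_t>C/\varepsilon$, if there is one. The event $\{\tau=t\}$ is determined by $S_t,S_{t+1},\dots$. Hence

$$P(\tau\text{ exists and }D_\tau\text{ occurs})\ge\varepsilon P(\tau\text{ exists}),$$

and the right side tends to $\varepsilon$ as $T\to\infty$. On the event on the left, discarding the indices below $\varepsilon\tau$ leaves at least $(1-2\varepsilon)\tau$ indices $k\le\tau$ with $S_k>C$.

Since $t_0$ is arbitrary, the upper density is at least $1-2\varepsilon$ with probability at least $\varepsilon$. The upper density is unchanged by finite permutations of the increments, so by the Hewitt–Savage zero–one law this probability is 1. Now let $\varepsilon\to0$.

We prove the last assertion of the theorem. By Claim 2(c), all counts tend to infinity, so all current averages are eventually accurate. Suppose that from some time on no optimal act leads. Then every act with the largest count is inferior. If $t$ is large and $H_t>\mu^*+\delta$, such an act $j$ is not chosen, because for $i\in I$,

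$$U_j(t)=-K_j(t)(H_t-\overline X_j)<-K_i(t)(H_t-\overline X_i)=U_i(t).\tag{1}$$

So, with finitely many exceptions, the largest count grows only in periods with $H_t\le\mu^*+\delta$. By Claim 3 these periods have lower density 0. This contradicts $\max_jK_j(t+1)\ge t/n$. The assertion now follows from Claim 1(b).

A random walk whose increments are not almost surely zero either tends to $-\infty$ almost surely or has upper limit $+\infty$ almost surely. The latter holds when the increments have mean zero (Feller, 1971, Section XII.2). Under (b), therefore, the assertion just proved applies, and

$$P(a_t\notin I)\le P(H_t>\mu^*-1)+P(a_t\notin I,\ H_t\le\mu^*-1)\to0.$$

Conversely, assume (a). Consider the bandit in which act $i$ surely pays $b+1$ and every other act surely pays $b$. By Claim 2(a), if $H_t\ge b+2$ and $a_t=i$, then $M(t-1)\ge(t-1)/3$. Thus

$$P(H_t\ge b+2)\le P(a_t\ne i)+\frac{3E\,M(t-1)}{t-1}\to0.$$

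As $b$ is arbitrary, $H_t\to-\infty$ in probability. If the convergence were almost sure, we could choose $b$ and $i\in\{1,2\}$ with $P(\sup_tH_t<b,\ a_1\ne i)>0$. On this event the inferior act $a_1$ is chosen forever, contrary to (a). ∎

For the example following Theorem 1, truncate $t$ independent copies of $Y$ at $c_t=t/(\ln t)^{3/2}$. The probability that any of them is affected is at most $t/(c_t\ln^2c_t)\to0$. A truncated variable has mean $EY-1/\ln c_t$ and second moment $O(c_t/\ln^2c_t)$. The variance of their sum is therefore $o(t^2/\ln^2t)$, and Chebyshev's inequality gives $H_t\ln t/t\to-1$ in probability. The increments have mean zero, so $\limsup H_t=+\infty$ almost surely.

2\. *Proof of Theorem* 2. Both parts use the clock

$$\Lambda(t)=\int_1^t\frac{ds}{sL(s)}.$$

For (i) we start a spell of high aspirations about once in every $\kappa$ units of this clock. For (ii) we show that spells must be this frequent, and that each costs $\ln n$. Write $\ln_k$ for the $k$th iterate of the logarithm.

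CLAIM 4. (a) *$\Lambda(e^t)=\Lambda(t)+1$ for $t\ge1$. Hence $\Lambda(t)\to\infty$, and $\Lambda(t)=O(\ln_kt)$ for every $k$.*

(b) *$L(ct)/L(t)\to1$ for every $c>0$, and $\ln t\le L(t)=o(\ln^2t)$.*

(c) *$\Lambda(y^a)-\Lambda(y)\le(a-1)/\ln\ln y$ for $a\ge1$ and $y\ge e^e$.*

*Proof.* We have $\Lambda(e)=1$, and the substitution $s=e^u$ gives $\Lambda(e^t)-\Lambda(e)=\Lambda(t)$. For large $t$ it follows that $\Lambda(t)=k+\Lambda(\ln_kt)\le k+\ln_{k+1}t$. This proves (a).

For $t\ge e$, $\ln L(t)$ is the sum of $\ln\ln t$ and its successive images under the nondecreasing 1-Lipschitz map $x\mapsto\ln\max\{x,1\}$. By (a), at most $\Lambda(t)$ of these terms are nonzero. So for large $t$,

$$\ln L(t)\le\ln_2t+\Lambda(t)\ln_3t=(1+o(1))\ln_2t,$$

and for $c>1$,

$$0\le\ln L(ct)-\ln L(t)\le\Lambda(ct)\bigl(\ln_2(ct)-\ln_2t\bigr)\to0.$$

This proves (b), the lower bound on $L$ being immediate. Finally, $L$ is nondecreasing, so the left side of (c) is at most $(a-1)\ln y/L(y)$, and $L(y)\ge\ln y\cdot\ln\ln y$.

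*Part* (i). Let $\Theta$ be uniform on $[0,1)$, and define

$$\Phi(t)=\frac{\Lambda(t)}\kappa+\sqrt{\Lambda(t)},\qquad s_k=\Phi^{-1}(k+\Theta)\quad(k=0,1,\dots).$$

Period $t$ is *in a spell* if $s_k<t\le ns_k+1$ for some $k$. For $\kappa=1$, let $H_t=t$ in spells and $H_t=-t$ otherwise. For $\kappa=2$, let $H_t=2$ in spells and $H_t=-1$ otherwise.

Since $\Phi'(s)=(1/\kappa+o(1))/(sL(s))$, Claim 4(b) gives

$$P(t\text{ is in a spell})\le\Phi(t)-\Phi\Bigl(\frac{t-1}n\Bigr)=\frac{\ln n+o(1)}{\kappa L(t)}.\tag{2}$$

It remains to show that a mistake outside a spell has probability $o(1/L(t))$.

Let $t$ be large, and put $y=\ln_\kappa t$ and $g=\lceil y^2\rceil\le y^3$. By Claim 4,

$$\Lambda(t)-\Lambda(g)\ge\kappa-\frac2{\ln\ln y}\ge\frac12.$$

Consequently

$$\Phi(t)-\Phi(g)\ge1-\frac2{\ln\ln y}+\frac1{4\sqrt{\Lambda(t)}}\ge1,$$

where the last step uses $\Lambda(t)=O(\ln\ln y)$. Thus, whatever the value of $\Theta$, some $s_k$ lies in $[g,t)$.

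Let $[\underline x,\overline x]$ be $[-g/3,g/3]$ if $\kappa=1$ and $[0,1]$ if $\kappa=2$. From period $g$ on, the aspiration level is at least $2\overline x-\underline x$ in spells and at most $2\underline x-\overline x$ outside them. Let $G$ be the event that the averages are accurate from $g/2$ on and that all averages lie in $[\underline x,\overline x]$.

Doob's inequality for the reversed martingale of averages reads

$$P\Bigl(\sup_{k\ge m}|\overline X_i(k)-\mu_i|\ge\lambda\Bigr)\le\frac{\operatorname{Var}X_{i,1}}{m\lambda^2}.$$

For $\kappa=1$ it gives $P(G^c)=O(1/g)$. For $\kappa=2$, Hoeffding's inequality and a union bound give $P(G^c)=O(e^{-\delta^2g})$. In both cases $P(G^c)=O(1/\ln^2t)=o(1/L(t))$. Together with (2), the next claim therefore proves (i).

CLAIM 5. *If $G$ occurs and $t$ is not in a spell, then $a_t\in I$.*

*Proof.* Take $s_k\in[g,t)$ and let $m=\lfloor s_k\rfloor\ge g$. Let $v$ be the first period in which some act, say $j$, is chosen for the $(m+1)$st time. Then $m+1\le v\le nm+1$. So $v$ is in the spell that starts at $s_k$, and $g<v<t$.

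We have $K_j(v)=m$, and no count is larger. By Claim 2(a), every count at $v$ is at least $m/2$, so all current averages are accurate. If $j$ were inferior, inequality (1) would hold at $v$, contradicting $a_v=j$. Hence $j$ is optimal and leads at $v$. By Claim 1(a), it leads at $t$.

Let $l$ be inferior. If $K_l(t)<g/2$, then $U_l(t)<U_j(t)$ by Claim 2(b). Otherwise $l$ has a smaller average than $j$ and no larger a count, while both averages exceed $H_t$. Again $U_l(t)<U_j(t)$.

*Part* (ii). We compare two kinds of bandits. In the first, bad luck can create a wrong habit that only a long spell will undo. In the second, payoffs are certain and long spells are wasteful. A blind rule must produce the same spells in both.

If $\kappa=1$, let $\xi=1-Y$, where $Y\ge0$ and $P(Y>y)=(1+y)^{-3}$. If $\kappa=2$, let $\xi$ equal $1$ with probability $\frac23$ and $-1$ otherwise. In both cases $\xi\le1$, $E\xi>0$, and $\xi$ has finite variance. For independent copies $\xi_1,\xi_2,\dots$, define

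$$R_g=\{\xi_1+\dots+\xi_k<0\text{ for }k=1,\dots,g\}.$$

Then $P(R_g)\ge p_g$, where $p_g=(1+g)^{-3}$ if $\kappa=1$ and $p_g=3^{-g}$ if $\kappa=2$. Indeed, $R_g$ is implied by $\xi_1<1-g$ in the first case, and by $\xi_1=\dots=\xi_g=-1$ in the second.

For $b\in\mathbb R$ and $i\in\{1,2\}$, let $F(b,i)$ be the bandit in which $X_{i,k}=b+\xi_k$ and every other act surely pays $b$. Let $F^0$ be the bandit in which act 1 surely pays 1 and every other act surely pays 0.

Fix $\eta\in(0,1)$. Call period $t$ *$b$-low* if $H_t\le b-1/\eta$, *$b$-high* if $H_t\ge b+1+1/\eta$, and *$b$-middle* otherwise. Among periods $1,\dots,u$, let $\mathrm{Low}_b(u)$ count the $b$-low ones, $\mathrm{Mid}_b(u)$ the $b$-middle ones, and $N(u)$ the $0$-high ones. The joint distribution of these counts and $a_1$ is the same in all bandits.

In $F(b,i)$, if $i$ is chosen in a $b$-high period $t$, then $K_i(t)(H_t-b-1)\le K_j(t)(H_t-b)$ for all $j\neq i$. Therefore

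$$K_i(t)\le(1+\eta)\min_jK_j(t)\le(1+\eta)\,t/n.\tag{3}$$

The same holds in $F^0$, with $b=0$ and $i=1$. There, each $0$-high period is either a mistake or a choice of act 1. Applying (3) to the last such choice of act 1 up to $u$, we obtain

$$N(u)\le3M(u)+1\qquad\text{in }F^0.\tag{4}$$

CLAIM 6. *Let $1\le g\le T$ be integers. In $F(b,i)$, suppose that $a_1\ne i$, that $R_g$ occurs, and that for all integers $u\in[g,T]$,*

$$\mathrm{Low}_b(u)>(1+\eta)\min\Bigl\{u-\mathrm{Low}_b(u),\ \frac{(1+\eta)u}n+1+\mathrm{Mid}_b(u)\Bigr\}.\tag{5}$$

*Then $M(T)\ge\mathrm{Low}_b(T)$.*

*Proof.* It suffices to show that $i$ is not chosen in any $b$-low period up to $T$. Suppose that $t\le T$ is the first such period in which it is chosen. Put $u=t-1\ge1$ and $W=\max_{j\ne i}K_j(t)\ge1$. Since $i$ is chosen,

$$U_i(t)\ge W(b-H_t).\tag{6}$$

Suppose first that $u<g$. Up to period $t$, act $i$ cannot overtake $a_1$, because when both counts equal $k$, with $1\le k\le g$, we have $U_i-U_{a_1}=\xi_1+\dots+\xi_k<0$. So $K_i(t)\le W$. Either $K_i(t)=0$ and $U_i(t)=0$, or $R_g$ gives $U_i(t)<K_i(t)(b-H_t)$. Both contradict (6).

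Now suppose that $u\ge g$. In each earlier $b$-low period, the chosen act had the largest count among the acts other than $i$. Hence $W\ge\mathrm{Low}_b(u)$. Also $U_i(t)\le K_i(t)(b+1-H_t)$, so (6) yields

$$\mathrm{Low}_b(u)\le W\le(1+\eta)K_i(t).$$

By the choice of $t$, we have $K_i(t)\le u-\mathrm{Low}_b(u)$. Applying (3) to the last $b$-high period before $t$ in which $i$ was chosen, if there is one, we also have $K_i(t)\le(1+\eta)u/n+1+\mathrm{Mid}_b(u)$. This contradicts (5).

Let $c$ be any finite number larger than the supremum in (ii). We must show that $\kappa c\ge\ln n$. Take $\eta<1/10$, fix an integer $d\ge2(6c+1)/\eta^2$, and put

$$b_r=r(1+2/\eta),\qquad r=1,\dots,d.$$

A period that is not $b_r$-low is $0$-high, and no period is $b_r$-middle for two values of $r$. Thus

$$\mathrm{Low}_{b_r}(u)\ge u-N(u),\qquad\sum_{r=1}^d\mathrm{Mid}_{b_r}(u)\le N(u).\tag{7}$$

We use only the finitely many bandits $F^0$ and $F(b_r,i)$. If $\kappa=2$, their payoffs lie in $[-1,b_d+1]$. Applying one increasing affine map to payoffs and aspiration levels multiplies all the $U_j$ by a positive constant, so we may choose units in which $[0,1]$ becomes this interval. In each of these bandits, then,

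$$E\,M(v)\le\frac{cv}{L(v)}\quad\text{for all large }v.\tag{8}$$

Here and below, counting functions are extended to real arguments by linear interpolation. They are nondecreasing and 1-Lipschitz.

Let $g$ be a large integer and $T=\lceil\exp(g/p_g)\rceil$, so that $p_gL(T)\ge g$. For a counting function $C$, define

$$J(C)=\int_{\eta g/n}^{T/\eta}\frac{C(s)}{s^2}\,ds.$$

For large $g$ we have $\ln_\kappa(T/\eta)\le g^5$ and $\eta g/n\ge\sqrt g$. Write $E^0$ for expectation in $F^0$. By (8) and Claim 4, as $g\to\infty$,

$$E^0J(M)\le c\bigl[\Lambda(T/\eta)-\Lambda(\eta g/n)\bigr]\le c\bigl[\kappa+\Lambda(g^5)-\Lambda(\sqrt g)\bigr]=\kappa c+o(1).\tag{9}$$

CLAIM 7. *For large $g$, with probability at least $1-\eta-2cn/g$, there is an integer $u\in[g,T]$ with $N(u)>(1-1/n-3\eta)u$.*

*Proof.* By (4) and (9), $E\,J(N)\le6c+1$. By (7), some $b\in\{b_1,\dots,b_d\}$ satisfies $E\,J(\mathrm{Mid}_b)\le\eta^2/2$. If $\mathrm{Mid}_b(u)>\eta u$ for some $u\in[g,T]$, then integrating over $[u,u/\eta]$ gives $J(\mathrm{Mid}_b)\ge\eta/2$. By Markov's inequality, this has probability at most $\eta$.

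Let $Q$ be the event that, for all integers $u\in[g,T]$,

$$N(u)\le(1-1/n-3\eta)u\quad\text{and}\quad\mathrm{Mid}_b(u)\le\eta u.$$

It suffices to show that $P(Q)\le2cn/g$. On $Q$, the left side of (5) is at least $(1/n+3\eta)u$, and the right side is at most $(1/n+\frac52\eta)u+2$. So (5) holds when $g$ is large. By Claim 6, $M(T)\ge T/n$ in $F(b,i)$ on the event $Q\cap\{a_1\ne i\}\cap R_g$.

The event $R_g$ is independent of $(H,a_1)$, and $a_1$ differs from at least one of the acts 1 and 2. Adding (8) for $F(b,1)$ and $F(b,2)$, we get

$$p_gP(Q)\frac Tn\le\frac{2cT}{L(T)}.$$

Since $p_gL(T)\ge g$, the claim follows.

CLAIM 8. *Let $\beta=1/n+4\eta$, and let $g$ be large. In $F^0$, the event of Claim 7 implies $J(M)\ge\ln(1/\beta)-\eta$.*

*Proof.* We first find $v\in[\eta g,T]$ with $M(v)\ge(1-\beta)v$. Let $u$ be as in Claim 7. If act 1 is not chosen in any $0$-high period in $(\eta u,u]$, then $M(u)\ge N(u)-\eta u$, and $v=u$ will do. If it is chosen in such a period $v$, then by (3),

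$$v-M(v)=K_1(v)+1\le(1+\eta)v/n+1\le\beta v.$$

Now $M(s)\ge s-\beta v$ on $[\beta v,v]$, and $M(s)\ge(1-\beta)v$ on $[v,v/\eta]$. Both intervals lie in the range of integration. Hence

$$J(M)\ge\bigl[\ln(1/\beta)-(1-\beta)\bigr]+(1-\beta)(1-\eta)\ge\ln(1/\beta)-\eta.$$

Combine (9) with Claims 7 and 8, and let $g\to\infty$. This gives

$$\kappa c\ge(1-\eta)\Bigl(\ln\frac1{1/n+4\eta}-\eta\Bigr).$$

Since $\eta$ may be arbitrarily small, $\kappa c\ge\ln n$. ∎

3\. *Proof of Theorem* 3. A very high aspiration level makes all acts catch up together, which takes until period $nt$. A level between the two highest means helps only the optimal acts, and then period $2t$ is roughly enough. For (i) we try every rational level in turn. Parts (ii) and (iii) use Claim 6.

*Part* (i). Let $q_1,q_2,\dots$ list every rational number infinitely often. Put $T_k=2^{2^k}$, and let $B_k$ be the set of periods in $[T_k,(2+1/k)T_k]$. Set $H_t=q_k$ on $B_k$, and $H_t=-t$ outside these blocks.

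The union of the blocks has upper density $\frac12$. It has logarithmic density 0, since $\sum_{t\in B_k}1/t$ is bounded and only $O(\ln\ln t)$ blocks begin before $t$. It therefore suffices to show that only finitely many mistakes occur outside the blocks. Every act is chosen infinitely often, by Claim 2(c). So by Claim 1(b) we need only show that optimal acts lead at infinitely many periods.

Fix a rational $q\in(\mu^*-2\delta,\mu^*-\delta)$, and consider a large $k$ with $q_k=q$. Throughout $B_k$, optimal acts have positive values and inferior acts have negative values. Hence only optimal acts are chosen in $B_k$.

Let $w(t)$ be the second largest of $U_1(t),\dots,U_n(t)$, counting multiplicities. Within $B_k$ only the value of the chosen act changes, so $w$ is nonincreasing there. Let $z$ be the last period of $B_k$, and let $i=a_z$. If $j\ne i$ is chosen in $B_k$, first in period $s$, then

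$$U_j(z)\le w(z)\le w(s)\le U_j(s).$$

By the law of the iterated logarithm, almost surely, for all large $k$ with $q_k=q$ and all $j\in I$,

$$|U_j(t)-K_j(t)(\mu^*-q)|\le T_k^{2/3}\qquad(t\in B_k).$$

So each $j\ne i$ is chosen at most $2T_k^{2/3}/\delta$ times in $B_k$. Act $i$ is therefore chosen at least

$$(1+1/k)T_k-2nT_k^{2/3}/\delta>T_k$$

times. The count of every inferior act is still below $T_k$, so $i$ leads at $z+1$.

*Part* (ii). Assume that $\varepsilon<\frac12$. Use the notation of the proof of Theorem 2(ii), with $\kappa=2$, $\eta=\varepsilon$, and $b=b_1$. Choose units in which $[0,1]$ becomes $[-1,b+1]$.

If $F^0$ has the required property, we are done. Otherwise $\limsup M(t)/t<\frac12-\varepsilon$ almost surely in $F^0$. By (3), a choice of act 1 in a $0$-high period $t>1$ implies

$$\frac{M(t-1)}{t-1}\ge\frac1{2+\varepsilon}>\frac12-\varepsilon.$$

So all but finitely many $0$-high periods are mistakes, and

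$$\limsup_{u\to\infty}N(u)/u<\tfrac12-\varepsilon\quad\text{almost surely}.\tag{10}$$

Hence there are $g$ and $i\in\{1,2\}$ such that, with positive probability, $a_1\ne i$ and $N(u)\le(\frac12-\varepsilon)u$ for all $u\ge g$. On this event, (7) gives

$$\mathrm{Low}_b(u)\ge(\tfrac12+\varepsilon)u>(1+\varepsilon)\bigl(u-\mathrm{Low}_b(u)\bigr)\qquad(u\ge g),$$

so (5) holds. Intersect the event with the independent event $R_g$, and apply Claim 6. In $F(b,i)$, with positive probability, $M(T)\ge T/2$ for all $T\ge g$.

*Part* (iii). Keep the notation of part (ii). If $H$ is deterministic and $E^0M(t)/t\to0$, then (4) implies (10). The preceding paragraph then shows that $\liminf E\,M(t)/t>0$ in $F(b,1)$ or in $F(b,2)$. ∎
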